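\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Edge-based environmental feedback can reverse the mean-field prediction in well-mixed populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When environmental states are attached to edges, a player who changes strategy keeps the environments created by its former strategy. Players with the same strategy then earn different payoffs, even on the complete graph. We ask whether the mean-field equations nevertheless predict the fate of a large well-mixed population in the model of Betz, Fu, and Masuda. We first find the exact invasion threshold at every selection strength. On large complete graphs, and on all regular graphs with sufficiently good spectral expansion, a rare strategy dies out in logarithmic time if an explicit invasion number is below one. If this number is above one, the strategy survives from a given positive density for an exponentially long time. The threshold agrees with the mean-field threshold to first order in the selection strength, but generally not to second order. We then show that, for any two $2\times2$ games, the parameters can be tuned so that the mean-field equations approximate the replicator dynamics of the first game while the population approximates those of the second. This construction uses strong selection and fast environmental updating. In an explicit example, the mean-field equations predict full defection from every mixed initial state, whereas cooperation fixates with probability tending to one.
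\end{abstract}

\textbf{keywords}: evolutionary game theory, feedback-evolving games, mean-field approximation, invasion, expander graphs

\section{Introduction}

The actions of individuals often change the environment that determines their payoffs. Feedback-evolving games describe this loop, usually by coupling replicator dynamics to one environmental variable shared by the population \cite{Weitz,Tilman}. An alternative is to give each interaction its own environment. For such edge-based models, conditions for the success of cooperation have been derived on regular \cite{Su} and heterogeneous \cite{Zhang} networks under weak selection.

Betz, Fu, and Masuda \cite{BFM} recently studied binary edge environments at finite selection strength. They described the complete graph by four differential equations, assuming that nodes with the same strategy have the same proportions of each type of edge. These equations largely agreed with their simulations on the complete graph and failed on sparse networks. They also obtained approximate invasion conditions from a fixed-point equation, which can have several solutions, and left a rigorous treatment of invasion open.

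Work on other models suggests that the complete graph itself deserves attention. When nodes and edges coevolve on dense graphs, the large-population limit can depend on the history of each node. Bayraktar and Wu \cite{BW} and Baldassarri et al.\ \cite{BBHM} proved laws of large numbers of this kind on bounded time intervals, for models in which each edge has its own clock. It is also known that random sampling of partners, which makes payoffs vary within a strategy, modifies imitation dynamics \cite{TNP,HM}. These results neither locate the invasion threshold of the present model nor tell how wrong its mean-field equations can be.

Here we ask how much the mean-field equations determine about a large well-mixed population. We first derive a sharp invasion threshold for the stochastic process (Theorem~\ref{thm:inv}). It holds on all sufficiently good regular expanders, including those of bounded degree, and we compare it with the mean-field threshold (Proposition~\ref{prop:comp}). We then show that, under strong selection and fast environmental updating, the mean-field dynamics and the actual dynamics can approximate the replicator dynamics of two independently prescribed games (Theorem~\ref{thm:two}). In particular, they can select opposite strategies from every mixed initial density (Corollary~\ref{cor:rev}).

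\section{Model}

\subsection{Dynamics}

We use the model of Ref.~\cite{BFM} on a $k$-regular graph with $N$ nodes. Node $i$ is a cooperator ($\sigma_i=1$, also written $C$) or a defector ($\sigma_i=0$, or $D$). Edge $ij$ is depleted ($n_{ij}=1$) or rich ($n_{ij}=0$). The payoff matrices on depleted and rich edges are, respectively,
\[
A_0=\begin{pmatrix}R_0&S_0\\T_0&P_0\end{pmatrix},\qquad
A_1=\begin{pmatrix}R_1&S_1\\T_1&P_1\end{pmatrix}.
\]
The payoff $F_i$ is the average over the $k$ edges of node $i$.

At rate $1$, each node $i$ picks a uniformly random neighbor $j$ and copies its strategy with probability $\phi(F_j-F_i)$, where $\phi(z)=1/(1+e^{-\beta z})$ and $\beta>0$. At rate $\kappa>0$, each node updates all of its edges, independently of each other. In an update, an edge with $\ell$ defecting endpoints turns from depleted to rich with probability $p_\ell$, and from rich to depleted with probability $q_\ell$. The sequence of events is the process of Ref.~\cite{BFM} with environmental-update probability $\omega=\kappa/(1+\kappa)$. We call the parameters \emph{admissible} if they satisfy the negative-feedback assumptions made there:
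\begin{equation}\label{adm}
\begin{gathered}
R_0>T_0,\quad S_0>P_0,\quad R_1<T_1,\quad S_1<P_1,\\
1>p_0>p_1>p_2>0,\qquad 0<q_0<q_1<q_2<1.
\end{gathered}
\end{equation}

Put $s_\ell=p_\ell+q_\ell$ and $\theta_\ell=q_\ell/s_\ell$. An update of an edge with $\ell$ defectors multiplies $n_{ij}-\theta_\ell$ by $1-s_\ell$ in conditional expectation. We write $R(c)=cR_0+(1-c)R_1$, and define $S(c)$, $T(c)$, and $P(c)$ likewise. The fraction of cooperators is $x=x_C$, and $x_D=1-x$.

\subsection{Networks and error terms}

For functions on the nodes, let $\av{u}=N^{-1}\sum_iu_i$, $\av{u,v}=\av{uv}$, and $\|u\|^2=\av{u^2}$. Let $W$ be the adjacency matrix divided by $k$, and let $\lambda$ be the smallest number such that
\begin{equation}\label{mix}
\|Wu-\av{u}\|\le\lambda\|u\|\quad\text{for all }u.
\end{equation}
The complete graph has $\lambda=1/(N-1)$. For fixed $k\ge3$, a random $k$-regular graph has $\lambda\le3/\sqrt{k}$ with probability tending to one \cite{Friedman}. A test function equal to $1$ and $-1$ on the ends of an edge shows that $\lambda\ge1/k$. Thus a small $\lambda$ forces both $k$ and $N$ to be large.

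Fix the parameters and a time horizon $\tau$. We say that a process $e(t)$ is $o(1)$ if, for every $\eta>0$, there are $\lambda_0,c>0$ such that
\[
\PP\Big(\sup_{t\le\tau}|e(t)|>\eta\Big)\le e^{-cN}
\]
for every regular graph with $\lambda\le\lambda_0$ and every initial configuration.

Let $L$ be the generator of the process, including any auxiliary variables. If an observable $\Phi$ changes by $O(1/N)$ per event, then
\begin{equation}\label{dynkin}
\Phi(t)=\Phi(0)+\int_0^t(\partial_u+L)\Phi\,du+M(t),\qquad M=o(1),
\end{equation}
where $M$ is a martingale (Lemma~\ref{lem:mart} in the Appendix). By working with $\Phi-M$, we can integrate linear inequalities for $L\Phi$ as differential inequalities, at the cost of an $o(1)$ error. For example, with $\sum_{i\sim j}$ running over ordered adjacent pairs,
\begin{equation}\label{Lx}
Lx=\frac1{Nk}\sum_{i\sim j}\sigma_i(1-\sigma_j)\tanh\frac{\beta(F_i-F_j)}2 .
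\end{equation}
Hence $|Lx|\le\min(x,1-x)$. For $X\in\{C,D\}$ and $u,t\le\tau$, we obtain
\begin{equation}\label{crude}
e^{-|t-u|}x_X(t)-o(1)\le x_X(u)\le e^{|t-u|}x_X(t)+o(1).
\end{equation}

\section{Mean-field approximation}

Let $c_\ell$ be the depleted fraction of the edges with $\ell$ defectors. In our notation and time unit, the mean-field system of Ref.~\cite{BFM} is
\begin{equation}\label{MF}
\begin{aligned}
\dot x&=x(1-x)(2\rho-1),\\
\dot c_0&=2\kappa s_0(\theta_0-c_0)+2(1-x)\rho(c_1-c_0),\\
\dot c_1&=2\kappa s_1(\theta_1-c_1)+x(1-\rho)(c_0-c_1)+(1-x)\rho(c_2-c_1),\\
\dot c_2&=2\kappa s_2(\theta_2-c_2)+2x(1-\rho)(c_1-c_2),
\end{aligned}
\end{equation}
on the invariant cube $[0,1]^4$. Here $\rho=\phi(F_C-F_D)$, with
\[
F_C=xR(c_0)+(1-x)S(c_1),\qquad F_D=xT(c_1)+(1-x)P(c_2).
\]

A rare invader is characterized by its payoff advantage $\Delta_0$ just after it converts and by its advantage $\Delta_\infty$ long afterwards:
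\[
(\Delta_0,\Delta_\infty)=
\begin{cases}
\big(S(\theta_2)-P(\theta_2),\ S(\theta_1)-P(\theta_2)\big)&\text{for a rare cooperator},\\
\big(T(\theta_0)-R(\theta_0),\ T(\theta_1)-R(\theta_0)\big)&\text{for a rare defector}.
\end{cases}
\]
The steady states of Eq.~\eqref{MF} with $x=0$ correspond to the roots of
\begin{equation}\label{root}
\rho=\phi\Big(\Delta_\infty+(\Delta_0-\Delta_\infty)\frac{\rho}{\rho+2\kappa s_1}\Big),
\end{equation}
and the predicted growth rate of the invader is $2\rho-1$. The same holds at $x=1$ with $1-\rho$ in place of $\rho$. For every $\beta$, a root with zero growth rate exists exactly when
\begin{equation}\label{MFthr}
\bar\Delta\equiv\frac{\Delta_0+4\kappa s_1\Delta_\infty}{1+4\kappa s_1}=0 .
\end{equation}
We call Eq.~\eqref{MFthr} the mean-field threshold.

\section{Exact invasion threshold}

\subsection{Invasion number}

Consider a node of large degree that has just become a cooperator among defectors. The depleted fraction of its edges moves from $\theta_2$ toward $\theta_1$. Updates by its neighbors move this fraction continuously, whereas its own updates make it jump. This suggests defining
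\[
Z_t=e^{-\kappa s_1t}(1-s_1)^{\Pi_t},\qquad
\Delta_t=\Delta_\infty+(\Delta_0-\Delta_\infty)Z_t,
\]
where $\Pi$ is a Poisson process of rate $\kappa$ and $0^0=1$. At age $t$, the invader recruits at rate $\phi(\Delta_t)$ and reverts at rate $\phi(-\Delta_t)$. Its expected number of recruits is
\begin{equation}\label{R}
\R=\E\int_0^\infty\phi(\Delta_t)\,e^{-\int_0^t\phi(-\Delta_u)du}\,dt
=\E\int_0^\infty e^{-\int_0^t\phi(-\Delta_u)du}\,dt-1,
\end{equation}
where we used $\phi(z)+\phi(-z)=1$. We denote this invasion number by $\R_C$ for cooperators and by $\R_D$ for defectors.

\begin{theorem}\label{thm:inv}
Fix the payoffs, $\beta$, $\kappa$, and $p_\ell,q_\ell\in(0,1)$. The following statements hold for arbitrary initial edge states and arbitrary initial positions of the cooperators.
\begin{enumerate}
\item[(a)] If $\R_C<1$, there are $\delta,\lambda_0,K>0$ such that $\lambda\le\lambda_0$ and $x(0)\le\delta$ imply
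\[
\PP\big(x(K\log N)=0\big)\ge1-2/N .
\]
\item[(b)] If $\R_C>1$, there is $\delta>0$ with the following property. For every $\varepsilon>0$, there are $\lambda_0,t_0,c>0$ such that $\lambda\le\lambda_0$ and $x(0)\ge\varepsilon$ imply
\[
\PP\big(x(t)\ge\delta\text{ for all }t\in[t_0,e^{cN}]\big)\ge1-e^{-cN}.
\]
\end{enumerate}
The same statements hold for defectors, with $\R_D$ and $x_D$.
\end{theorem}

Thus the population is bistable if both invasion numbers are below one, and the strategies coexist for an exponentially long time if both are above one.

\subsection{Proof of Theorem \ref{thm:inv}}

We do not use Eq.~\eqref{adm}, so by symmetry it suffices to treat cooperators. We weight each cooperator by its reproductive value, as is classical for branching processes \cite{Jagers}. Below, $K$ and $K_0$ depend only on the parameters, $K_\tau$ may also depend on $\tau$, and $x_0=x(0)$.

\medskip\noindent\emph{Step 1: Reproductive value.}
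For $y\in[0,1]$, the process $Y_t=\theta_1+(y-\theta_1)Z_t$ stays in $[0,1]$ and has generator
\[
\mathcal Av(y)=-\kappa s_1(y-\theta_1)v'(y)+\kappa\big[v\big(y-s_1(y-\theta_1)\big)-v(y)\big].
\]
Put $b(y)=\phi(S(y)-P(\theta_2))$ and
\[
v_r(y)=\E\int_0^\infty b(Y_t)\exp\Big(-rt-\int_0^t[1-b(Y_u)]\,du\Big)dt .
\]
Because $|Z_t|\le e^{-\kappa s_1t}$, the integral $\int_0^t[b(Y_u)-b(\theta_1)]\,du$ and its first two $y$-derivatives are uniformly bounded. Hence $v_r$ is positive and $C^2$ on $[0,1]$ for $r>b(\theta_1)-1$. On this range, $v_r(\theta_2)$ decreases continuously and strictly from $\infty$ to $0$.

Choose $r$ with $v_r(\theta_2)=1$, and write $v=v_r$. Since $v_0(\theta_2)=\R_C$, the sign of $r$ is that of $\R_C-1$. The Feynman--Kac formula gives
\begin{equation}\label{eig}
\mathcal Av+b-(1-b)v=rv .
\end{equation}
Let $y_i$ be the depleted fraction of the edges at node $i$, and set $V=\av{\sigma\,v(y)}$. Then $K^{-1}x\le V\le Kx$. An event changes at most one $y_i$ by more than $1/k$, and it changes at most $k$ others. Thus $V$ changes by $O(1/N)$ per event.

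\medskip\noindent\emph{Step 2: Two auxiliary processes.}
Mark the initial cooperators. Whenever a node picks a marked neighbor for imitation, mark it permanently, whatever the outcome. Let $m_i$ indicate that $i$ is marked, and put $\hat x=\av m$. An unmarked node has never cooperated. The number of marks grows at a rate at most equal to itself, so it is dominated by a Yule process. Therefore,
\begin{equation}\label{yule}
\E\hat x\le e^tx_0,\qquad \E\hat x^2\le2e^{2t}x_0^2,\qquad \hat x\le e^tx_0+o(1).
\end{equation}

Next, run a second copy of the edge states in which every update uses $(p_2,q_2)$. Give it the same initial state, environmental clocks, and random numbers for the edge updates. This copy is independent of the marks, and it agrees with the true state on every edge with two unmarked endpoints. Let $\theta_2+z_j$ be its depleted fraction at node $j$. Put $\gamma=\kappa s_2$ and
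\[
w_j=\big(|z_j|-e^{-\gamma t}\big)_+,
\]
so that $w_j(0)=0$.

The function $\Psi(t,z)=(|z|-e^{-\gamma t})_+^2$ has a $2$-Lipschitz $z$-derivative and satisfies $\partial_t\Psi-\gamma z\,\partial_z\Psi\le0$. Updates by the neighbors of $j$ occur at total rate $\kappa k$, change $z_j$ by at most $1/k$, and have drift $-\gamma z_j$. After an update by $j$ itself, the new value has mean $(1-s_2)z_j$ and variance at most $1/k$, where $|1-s_2|<1$. Taylor's formula therefore gives $(\partial_t+L)w_j^2\le2\kappa/k\le2\kappa\lambda$. Taking expectations, and applying Eq.~\eqref{dynkin} to $\|w\|^2$, we find
\begin{equation}\label{w}
\E w_j^2\le2\kappa\lambda t,\qquad\|w\|=o(1).
\end{equation}

\medskip\noindent\emph{Step 3: Drift of $V$.}
Imitation leaves all $y_i$ unchanged and contributes
\[
\frac1{Nk}\sum_{i\sim j}\sigma_iJ_{ij},\qquad
J_{ij}=(1-\sigma_j)\big[\phi(F_i-F_j)v(y_j)-\phi(F_j-F_i)v(y_i)\big],
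\]
to $LV$. If $\sigma_i=1$ and $m_j=0$, then
\[
|F_i-S(y_i)|\le K(Wm)_i,\qquad |F_j-P(y_j)|\le K(Wm)_j,
\]
and $|y_j-\theta_2|\le(Wm)_j+e^{-\gamma t}+w_j$. Since $v(\theta_2)=1$, every cooperator $i$ and every neighbor $j$ satisfy
\[
\big|J_{ij}-b(y_i)+[1-b(y_i)]v(y_i)\big|\le K\big[m_j+(Wm)_i+(Wm)_j+e^{-\gamma t}+w_j\big].
\]

All but a fraction $(W\sigma)_i\le(Wm)_i$ of the edges of a cooperator $i$ have exactly one defector. By the Taylor expansion used in Step 2, environmental updates contribute $\mathcal Av(y_i)+O((Wm)_i+1/k)$ to the drift of $v(y_i)$.

We sum these estimates using $\sigma\le m$ and Eq.~\eqref{eig}. By Eq.~\eqref{mix}, both $\av{m,Wm}$ and $\|Wm\|^2$ are at most $\hat x^2+\lambda\hat x$. Hence
\begin{equation}\label{drift}
|LV-rV|\le Ke^{-\gamma t}V+K\mathcal E,\qquad
\mathcal E=\hat x^2+\lambda\hat x+\av{m,Ww}.
\end{equation}
Equations \eqref{yule} and \eqref{w} give $\mathcal E\le K_\tau x_0^2+o(1)$. By the independence of $m$ and $w$, they also give $\E\,\mathcal E\le K_\tau x_0(x_0+\sqrt\lambda)$. Because $e^{-\gamma t}$ is integrable, integration of Eq.~\eqref{drift} yields
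\begin{gather}
K_0^{-1}e^{r\tau}x_0-K_\tau x_0^2-o(1)\le x(\tau)\le K_0e^{r\tau}x_0+K_\tau x_0^2+o(1),\label{path}\\
\E x(\tau)\le\big[K_0e^{r\tau}+K_\tau(x_0+\sqrt\lambda)\big]x_0,\label{mean}
\end{gather}
with $K_0$ independent of $\tau$. These bounds hold for every initial configuration, so we can iterate them by the Markov property.

\medskip\noindent\emph{Step 4: Iteration.}
Suppose that $r<0$. Choose $\tau$ with $K_0e^{r\tau}\le1/4$, and then $\delta$ and $\lambda_0$ with $K_\tau(\delta+\sqrt{\lambda_0})\le1/4$. If $x_0\le\delta$, Eq.~\eqref{mean} gives $\E x(\tau)\le x_0/2$. After decreasing $\lambda_0$, Eq.~\eqref{path} gives $\PP(x(\tau)>\delta)\le e^{-cN}$. Since $x>0$ implies $x\ge1/N$, we obtain
\[
\PP(x(n\tau)>0)\le N2^{-n}+ne^{-cN}.
\]
Taking $n=\lceil2\log_2N\rceil$ proves (a).

Suppose that $r>0$. Choose $\tau$ with $K_0^{-1}e^{r\tau}\ge4$ and $\delta_1\in(0,1)$ with $K_\tau\delta_1\le1$. Put $\delta_2=e^{-\tau}\delta_1/2$; we may assume $\varepsilon\le\delta_2$. We use Eq.~\eqref{crude}, together with Eq.~\eqref{path} when $x_0\le\delta_1$. For small $\lambda$ and every $x_0\ge\varepsilon$, they give
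\[
x(\tau)\ge\min(2x_0,\delta_2),\qquad\min_{t\le\tau}x(t)\ge e^{-\tau}x_0/2
\]
with probability at least $1-e^{-c'N}$. A union bound over successive intervals proves (b), with $\delta=e^{-\tau}\delta_2/2$, $t_0=\tau\lceil\log_2(1/\varepsilon)\rceil$, and $c=c'/3$. \qed

\subsection{Comparison with the mean-field threshold}

\begin{proposition}\label{prop:comp}
Fix all parameters except $\beta$.
\begin{enumerate}
\item[(a)] As $\beta\to0$, we have $\R=1+\beta\bar\Delta+\beta^2B+O(\beta^3)$, where $B>0$ unless $\Delta_0=\Delta_\infty=0$.
\item[(b)] If $\Delta_\infty>0$, then $\R\to\infty$ as $\beta\to\infty$.
\item[(c)] If $\Delta_\infty<0<\Delta_0$ and $s_1\le1$, then $\R\to\E\zeta$ as $\beta\to\infty$, where $\zeta=\inf\{t:\Delta_t\le0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the last expression in Eq.~\eqref{R}.

(a) Put $I_t=\int_0^t\Delta_u\,du$. Since $\phi(-z)=1/2-\beta z/4+O(\beta^3)$, the integrand equals $e^{-t/2}(1+\beta I_t/4+\beta^2I_t^2/32)$ up to $O(\beta^3(1+t)^3e^{-t/4})$. Using $\E Z_t=e^{-2\kappa s_1t}$, we obtain the expansion with $B=\frac1{32}\int_0^\infty e^{-t/2}\,\E I_t^2\,dt$.

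(b) We have $\Delta_t\ge\Delta_\infty/2$ after a deterministic time $t_1$. Thus $\R+1\ge e^{-t_1}/\phi(-\Delta_\infty/2)$, which diverges.

(c) Here $\Delta_t$ is positive before $\zeta$ and negative after it, and $\zeta$ is bounded. The integrand converges to $e^{-(t-\zeta)_+}$ and is dominated by $e^{-(t-\zeta)_+/2}$.
\end{proof}

By (a), a strategy on the mean-field threshold with $\Delta_0\ne0$ actually invades for all small $\beta$. Part (b) gives a larger discrepancy. Suppose that cooperators have $\Delta_\infty>0>\bar\Delta$. This defines a nonempty open set of admissible parameters, because Eq.~\eqref{adm} restricts the function $S-P$ but not the slope of $S$. The right-hand side of Eq.~\eqref{root} then decreases in $\rho$, so the equation has a unique root, which is below $1/2$ for every $\beta$. The mean-field approximation thus predicts that cooperators never invade. In fact, they invade for all large $\beta$.

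We can also determine the strong-selection thresholds for the parameters simulated in Ref.~\cite{BFM}:
\[
A_0=\begin{pmatrix}5&1\\3&0\end{pmatrix},\quad
A_1=\begin{pmatrix}3&0\\4&2\end{pmatrix},\quad
p=(0.8,0.4,0.3),\quad q=(0.3,0.5,0.7).
\]
Here $(\Delta_0,\Delta_\infty)$ equals $(1/10,-2/45)$ for cooperators and $(2/11,-10/99)$ for defectors. The mean-field thresholds are $\omega=5/13\approx0.385$ and $\omega=1/3$, respectively. For $\omega<1/2$ and large $\beta$, however, Eq.~\eqref{root} has both a root near $0$ and a root near $1$ at each boundary, so it does not decide whether invasion occurs.

Part (c) does. The advantage of the invader ends when $Z_t$ falls to $4/13$ or $5/14$, respectively. This happens at the latest at the first jump, which multiplies $Z_t$ by $0.1$. Therefore,
\[
\lim_{\beta\to\infty}\R_C=\frac{1-(4/13)^{10/9}}\kappa,\qquad
\lim_{\beta\to\infty}\R_D=\frac{1-(5/14)^{10/9}}\kappa .
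\]
These limits equal one at $\omega_C\approx0.422$ and $\omega_D\approx0.405$. For fixed $\omega$, large $\beta$, and small $\lambda$, the strategies coexist for an exponentially long time if $\omega<\omega_D$. Only cooperators invade if $\omega_D<\omega<\omega_C$, and the population is bistable if $\omega>\omega_C$.

\section{Independence of the mean-field and actual dynamics}

\subsection{Construction}

The replicator equation of a $2\times2$ game is $\dot x=x(1-x)f(x)$, where the payoff difference $f$ is an arbitrary affine function. Given two affine functions $f$ and $g$ and a real number $h$, put
\[
H_{CD}=4[f(0)-g(0)],\quad H_{DC}=4[f(1)-g(1)],\quad H_{CC}=H_{CD}+h,\quad H_{DD}=H_{DC}-h .
\]
Write $\nu=1/\beta$, and choose
\begin{equation}\label{par}
\begin{gathered}
\kappa=\beta^2,\qquad p=(0.6,0.5,0.4),\qquad q=(0.4,0.5,0.6),\\
\begin{aligned}
R(c)&=\nu^2g(1)+H_{CC}(10c-4),&\quad S(c)&=\nu^2g(0)+H_{CD}(10c-5),\\
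T(c)&=H_{DC}(10c-5),& P(c)&=H_{DD}(10c-6).
\end{aligned}
\end{gathered}
\end{equation}
The coefficients of $h$ in $R_0-T_0$, $S_0-P_0$, $T_1-R_1$, and $P_1-S_1$ are $6$, $4$, $4$, and $6$. Hence, for every $f$ and $g$, a sufficiently large $h$ makes these parameters admissible for all $\beta\ge1$.

In this section, $K$ and the constants in $O(\cdot)$ depend only on $f$, $g$, and $h$. The notation $o(1)$ refers to fixed $\beta$ and $\tau$.

\begin{theorem}\label{thm:two}
For the parameters in Eq.~\eqref{par} and all sufficiently large $\beta$, the following statements hold.
\begin{enumerate}
\item[(a)] For $t\ge2\nu$, every solution of the mean-field system \eqref{MF} satisfies
\[
\dot x=\tfrac\nu2\,x(1-x)\,[f(x)+O(\nu)].
\]
\item[(b)] For every horizon $\tau$ and $2\nu\le t\le\tau$, the stochastic process satisfies
\[
Lx=\tfrac\nu2\,x(1-x)\,[g(x)+O(\nu)]+o(1).
\]
\item[(c)] $\R_C=1+\nu g(0)+O(\nu^2)$ and $\R_D=1-\nu g(1)+O(\nu^2)$.
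\end{enumerate}
\end{theorem}

By Gronwall's inequality, the rescaled mean-field solution $x(2\beta t)$ converges to the replicator trajectory of $f$ as $\beta\to\infty$, uniformly for bounded $t$. By Eq.~\eqref{dynkin}, the rescaled stochastic process converges in probability to the replicator trajectory of $g$ as first $\lambda\to0$ and then $\beta\to\infty$.

The mechanism is as follows. A fraction of order $\nu^2$ of the players have just switched strategy, and their payoffs deviate from the others by an amount of order one. They shift the average payoffs by order $\nu^2$, which the mean-field equations multiply by $\beta$. In the actual process, imitation probabilities are bounded, so the direct effect of these players on $Lx$ remains of order $\nu^2$.

\subsection{Proof of Theorem \ref{thm:two}}

Here $s_\ell=1$ and $\theta_\ell=(4+\ell)/10$. Thus an updated edge becomes depleted with probability $\theta_\ell$, whatever its previous state.

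\medskip\noindent\emph{Part (a).}
In the equation for $c_\ell$, the terms other than $2\kappa(\theta_\ell-c_\ell)$ are bounded by $2$. Hence $c_\ell-\theta_\ell=O(\nu^2)$ for $t\ge\nu$, and so $\rho=1/2+O(\nu)$. For $t\ge\nu$, the variables $d_\ell=10\kappa(c_\ell-\theta_\ell)$ are therefore bounded and satisfy
\[
\kappa^{-1}(\dot d_0,\dot d_1,\dot d_2)=-2(d_0,d_1,d_2)+\big(1-x,\ \tfrac12-x,\ -x\big)+O(\nu).
\]
Since $|\dot x|\le1$, we obtain $(d_0,d_1,d_2)=\big(\frac{1-x}2,\frac{1-2x}4,-\frac x2\big)+O(\nu)$ for $t\ge2\nu$. Consequently,
\begin{align*}
\kappa(F_C-F_D)&=g(x)+xH_{CC}d_0+[(1-x)H_{CD}-xH_{DC}]d_1-(1-x)H_{DD}d_2\\
&=g(x)+\tfrac14[(1-x)H_{CD}+xH_{DC}]+O(\nu)=f(x)+O(\nu).
\end{align*}
The claim follows from $2\rho-1=\tanh[\nu\kappa(F_C-F_D)/2]$.

\medskip\noindent\emph{Part (b), Step 1: Recent converts are rare.}
Call a node \emph{settled} if it has performed an environmental update and has not switched strategy since its latest one. Let $\chi_i$ indicate that $i$ is not settled, and let $\mathbf 1_X$ be the indicator of the nodes with strategy $X$. Then $L\av{\mathbf 1_X\chi}\le-\kappa\av{\mathbf 1_X\chi}+x_X$. By Eq.~\eqref{crude}, for $t\ge\nu$,
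\begin{equation}\label{fresh}
\av{\mathbf 1_X\chi}\le x_X\Big[e^{-(\kappa-1)t}+\frac1{\kappa-1}\Big]+o(1)\le2\nu^2x_X+o(1).
\end{equation}
By Eq.~\eqref{mix}, the cooperator--defector pairs form a fraction $x(1-x)+o(1)$ of all ordered adjacent pairs. Those with an unsettled member form a fraction at most $4\nu^2x(1-x)+o(1)$.

\medskip\noindent\emph{Step 2: Payoffs of settled nodes.}
Let $\psi_{ij}$ indicate that the strategy of $j$ differs from the one it had at the latest update of edge $ij$, or at time $0$ if there was no update. Then $\psi_{ij}\le\chi_j$. Let $\xi_{ij}=n_{ij}-\theta_\ell$, where $\ell$ is the number of defectors on the edge at its latest update, and let $\xi_{ij}=0$ before the first update. If $i$ is settled, then
\[
10n_{ij}-(6-\sigma_i-\sigma_j)=(2\sigma_j-1)\psi_{ij}+10\xi_{ij}.
\]
By Eq.~\eqref{par}, a settled node therefore has
\[
\kappa F_i=U_i+\sigma_i\big[g((W\sigma)_i)-g(x)\big]+\frac{10\kappa}k\sum_{j:\,j\sim i}H_{\sigma_i\sigma_j}\xi_{ij},
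\]
where
\[
U_i=\sigma_ig(x)+\frac\kappa k\sum_{j:\,j\sim i}(2\sigma_j-1)H_{\sigma_i\sigma_j}\psi_{ij}.
\]
The last two terms of $\kappa F_i$ have average absolute value $o(1)$, by Eq.~\eqref{mix} and Lemma~\ref{lem:cut} in the Appendix. Moreover, $|U_i|\le K[1+\kappa(W\chi)_i]$. In view of Eqs.~\eqref{mix} and \eqref{fresh}, there are $e_i\ge0$ with $\av e=o(1)$ such that, for $t\ge\nu$ and all settled $i$,
\begin{equation}\label{settled}
|\beta F_i-\nu U_i|\le e_i,\qquad|\beta F_i|\le K\nu+e_i .
\end{equation}

\medskip\noindent\emph{Step 3: Average of $U$.}
Fix $X,Y\in\{C,D\}$, and let $\mu_j\le1$ be the rate at which $j$ switches to $Y$. Between settled nodes, the imitation probability is $1/2+O(\nu+e_i+e_j)$. Step 1 then gives $\av\mu=x(1-x)/2+O(\nu)+o(1)$ for $t\ge\nu$. Define
\[
Q_{XY}=\frac1{Nk}\sum_{i\sim j}\mathbf 1_X(i)(1-\chi_i)\,\mathbf 1_Y(j)\,\psi_{ij},
\]
which changes by at most $2/N$ per event.

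A pair enters this sum only when $i$ is a settled $X$ node, $\psi_{ij}=0$, and $j$ switches to $Y$. A pair leaves it through an environmental update of $i$ or $j$, at rate $2\kappa$, or through a switch of $i$ or $j$, at rate at most $2$. Since $\psi_{ij}\le\chi_j$, we find for $t\ge\nu$ that
\begin{align*}
LQ_{XY}&=-2\kappa Q_{XY}+\av{\mathbf 1_X(1-\chi),W\mu}+O\big(\av{\mathbf 1_X,W\chi}\big)\\
&=-2\kappa Q_{XY}+x_X\big[\tfrac12x(1-x)+O(\nu)\big]+o(1).
\end{align*}
We integrate from time $\nu$, using $Q_{XY}\le x_X$ and Eq.~\eqref{crude}. For $t\ge2\nu$, this gives $\kappa Q_{XY}=x_X[x(1-x)/4+O(\nu)]+o(1)$. Because $H_{CC}-H_{CD}=H_{DC}-H_{DD}=h$, we obtain
\begin{equation}\label{U}
\begin{aligned}
\av{\mathbf 1_C(1-\chi)U}&=x\big[g(x)+\tfrac h4x(1-x)+O(\nu)\big]+o(1),\\
\av{\mathbf 1_D(1-\chi)U}&=(1-x)\big[\tfrac h4x(1-x)+O(\nu)\big]+o(1).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: Drift of $x$.}
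By Step 1, the pairs with an unsettled member contribute $O(\nu^2x(1-x))+o(1)$ to Eq.~\eqref{Lx}. The function $\tanh z-z$ is Lipschitz and $O(|z|^3)$. For the other pairs, Eq.~\eqref{settled} thus shows that the hyperbolic tangent equals $\nu(U_i-U_j)/2+O(\nu^3+e_i+e_j)$. Since $|U_i|\le K\kappa$, Eq.~\eqref{mix} gives
\begin{align*}
Lx={}&\frac\nu2\Big[\av{\mathbf 1_C(1-\chi)U}\av{\mathbf 1_D(1-\chi)}-\av{\mathbf 1_C(1-\chi)}\av{\mathbf 1_D(1-\chi)U}\Big]\\
&+O\big(\nu^2x(1-x)\big)+o(1).
\end{align*}
When we substitute Eqs.~\eqref{fresh} and \eqref{U}, the terms $\frac h4x(1-x)$ cancel, and (b) follows.

\medskip\noindent\emph{Part (c).}
Because $s_1=1$, we have $\Delta_t=\Delta_\infty$ from the first jump of $\Pi$ onward. This jump occurs at mean time $\nu^2$, and $0\le\phi\le1$. Equation~\eqref{R} therefore gives
\[
\R=\frac1{\phi(-\Delta_\infty)}-1+O(\nu^2)=e^{\beta\Delta_\infty}+O(\nu^2).
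\]
Finally, $\beta\Delta_\infty$ equals $\nu g(0)$ for cooperators and $-\nu g(1)$ for defectors. \qed

\subsection{Complete reversal}

\begin{corollary}\label{cor:rev}
Let $\beta$ be sufficiently large, and put $a=1/(8\beta^2)$. Consider the admissible parameters $\kappa=\beta^2$, $p=(0.6,0.5,0.4)$, $q=(0.4,0.5,0.6)$, and
\[
A_0=\begin{pmatrix}1+a&20+a\\0&17\end{pmatrix},\qquad
A_1=\begin{pmatrix}41+a&30+a\\50&37\end{pmatrix}.
\]
Every mean-field solution with $x(0)<1$ satisfies $x(t)\to0$. In contrast, for every $\varepsilon>0$, there are $\lambda_0,K'>0$ such that, if $\lambda\le\lambda_0$ and $x(0)\ge\varepsilon$, the stochastic process reaches full cooperation by time $K'\log N$ with probability at least $1-3/N$.
\end{corollary}

\begin{proof}
These are the parameters of Eq.~\eqref{par} for $f(x)=-1/8-x$, $g(x)=1/8$, and $h=-3$, with $25$ added to all payoffs. The added constant affects neither dynamics. By Theorem~\ref{thm:two}(a), mean-field solutions satisfy $\dot x\le-\nu x(1-x)/32$ for $t\ge2\nu$, which proves the first claim.

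By Theorem~\ref{thm:two}(c), $\R_D<1$. Take $\delta$ from Theorem~\ref{thm:inv}(a) for defectors, and put $\tau=2\nu+128/(\nu\varepsilon\delta)$. For small $\lambda$, Theorem~\ref{thm:two}(b) and Eqs.~\eqref{dynkin} and \eqref{crude} show that, with probability at least $1-e^{-cN}$,
\[
x(t)\ge\frac\varepsilon4+\frac\nu{32}\int_{2\nu}^tx(1-x)\,du\qquad(2\nu\le t\le\tau).
\]
On this event, $x\ge1-\delta$ at some time up to $\tau$. Otherwise the integrand would be at least $\varepsilon\delta/4$, giving $x(\tau)>1$. We conclude by the strong Markov property and Theorem~\ref{thm:inv}(a).
\end{proof}

In this example, the rich game is a standard prisoner's dilemma, with $T_1>R_1>P_1>S_1$ and $2R_1>T_1+S_1$. Every payoff on a rich edge also exceeds every payoff on a depleted edge.

\section{Discussion}

We showed that a well-mixed population with edge-based feedback need not follow its mean-field equations, however large it is. The edges of a player record its past, and the Fermi rule responds nonlinearly to the resulting payoff. Invasion is therefore decided by a lifetime quantity, $\R$, rather than by an average payoff. The two criteria agree to first order in $\beta$. This is consistent with the agreement seen on the complete graph in Ref.~\cite{BFM}, where $\beta|\Delta_0|$ and $\beta|\Delta_\infty|$ are below one in all agent-based simulations.

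The pair approximation of Ref.~\cite{BFM} does not retain this record either. It treats the edges at a node as independent given the node's strategy, so the payoffs within each strategy concentrate as $k\to\infty$. Our proofs suggest adding the depleted fraction $y_i$ to the state of each node.

Our results have limitations. We did not treat the critical case $\R=1$. We did not estimate $\lambda_0$, so we make no claim about the networks of degree $4$ and $10$ simulated in Ref.~\cite{BFM}. The disagreement about invasion occurs on an open set of parameters, whereas we proved the complete reversal only for a tuned family. It also remains to determine how individual memory moves the Hopf bifurcation of the mean-field system.

\appendix
\section{Concentration estimates}

The first estimate is a standard exponential martingale bound (see, e.g., Ref.~\cite{DN}).

\begin{lemma}\label{lem:mart}
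If $\Phi$ is continuously differentiable in time and changes by at most $K/N$ per event, then the martingale $M$ in Eq.~\eqref{dynkin} is $o(1)$.
\end{lemma}

\begin{proof}
Events occur at total rate $(1+\kappa)N$, and $e^z-1-z\le z^2$ for $|z|\le1$. Thus, for $0<\alpha\le1/K$, the processes
\[
\exp\big[\pm\alpha NM(t)-\alpha^2K^2(1+\kappa)Nt\big]
\]
are supermartingales. Choose $\alpha$ so small that $\alpha K^2(1+\kappa)\tau\le\eta/2$. The maximal inequality gives $\PP(\sup_{t\le\tau}|M(t)|>\eta)\le2e^{-\alpha\eta N/2}$.
\end{proof}

\begin{lemma}\label{lem:cut}
For the parameters in Eq.~\eqref{par} and $Y\in\{C,D\}$,
\[
\frac1{Nk}\sum_i\Big|\sum_{j:\,j\sim i}\mathbf 1_Y(j)\,\xi_{ij}\Big|=o(1).
\]
\end{lemma}

\begin{proof}
By bilinearity, the left-hand side is at most the maximum of
\[
\frac1{Nk}\sum_{i\sim j}u_iu'_j\xi_{ij}
\]
over $u,u'\in\{-1,1\}^N$. Condition on the environmental clocks, and fix $u$, $u'$, and $t$. The latest update of each edge up to time $t$ is then determined. Listed in the order of these updates, the variables $\xi_{ij}$ are martingale differences bounded by one. There are at most $Nk/2$ of them, each with a coefficient of modulus at most $2/(Nk)$. By Azuma's inequality, the sum exceeds $\eta$ with probability at most $e^{-\eta^2Nk/4}$.

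The array $\xi$ changes only at environmental events, whose expected number up to time $\tau$ is $\kappa N\tau$. A union bound gives the total probability at most $\kappa N\tau\,4^Ne^{-\eta^2Nk/4}$. Since $N>k\ge1/\lambda$, this is at most $e^{-N}$ for small $\lambda$.
\end{proof}

\end{document}
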